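# The exact complexity bound for dispersal-induced instability in Gaussian block-structured ecosystems

Claude

*Autonomous unpublished manuscript*

## Abstract

Baron and Galla showed that diffusion can destabilise a large random community of predators and prey. In their analysis the instability is carried by isolated eigenvalues, and the bulk of the spectrum is never destabilised. Here we determine exactly which communities withstand dispersal. We treat any fixed number of trophic groups, with Gaussian interactions, fixed connectance and imperfect correlations. Each species may have its own diffusion coefficient, drift and jump kernel, chosen independently of the realised interactions. In the limit of many species we prove that there is an explicit threshold $c_*$ for the complexity. Below it, the number of growing modes at each wavenumber stays bounded. Above it, suitable diffusion makes a positive fraction of them grow. Adding a determinant condition on the mean interactions gives a necessary and sufficient criterion for stability, with a uniform margin, under all such dispersal. The threshold equals the non-spatial one if all correlations between different groups are non-negative. If one is negative, the bulk can undergo a Turing instability, and we exhibit this in Baron and Galla's own model.

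## Introduction

May [1] modelled the Jacobian of a large ecosystem by a random matrix. With unit self-regulation, he found stability when the complexity $c=NC\sigma^2$ is less than one. Here $N$ is the number of species, $C$ the connectance and $\sigma^2$ the variance of the interactions. Later work has followed this bound through more detailed models, with correlated interactions [2], group structure [3] or heterogeneous patches linked by migration [4].

Turing [5] discovered that diffusion can destroy stability. Baron and Galla [6] brought his mechanism into May's setting, using two trophic groups with one diffusion coefficient each. By a replica calculation they obtained the bulk of the spectrum and its outliers, and found that diffusion can push an outlier across the imaginary axis. They also reported that dispersal only ever moves the bulk to the left, noting that this is hard to prove [6, Methods and Section S5]. Their criterion for dispersal-induced instability accordingly involves only the outliers.

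Spectral boundaries for more general block structures have been derived by methods from physics [3, 7–9]. Erdős, Krüger and Renfrew [10] proved a spectral inclusion for centred matrices with variance and correlation profiles, and located the rightmost point of the confining set when all correlations are non-negative. Alt and Krüger [11] proved that the predicted region is filled when the entries are independent. Other recent studies concern diffusion thresholds in small random systems [12] and patterns caused by non-local interactions [13] or taxis [14]. Robustness to a rescaling of abundances was examined in [15]. To our knowledge, none of these works gives the complexity up to which a structured community is safe from dispersal. That is our aim.

We consider $K$ groups, where group $\alpha$ has $N_\alpha$ species and $N_\alpha/N\to\gamma_\alpha>0$. Each pair of species is linked with a fixed probability $C\in(0,1]$. For a linked pair $i\in\alpha$, $j\in\beta$, the coefficients $(A_{ij},A_{ji})$ are jointly Gaussian, with

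$$
\mathbb E A_{ij}=\frac{m_{\alpha\beta}}{NC},\qquad \operatorname{Var}A_{ij}=\frac{c\,s_{\alpha\beta}}{NC},\qquad \operatorname{Corr}(A_{ij},A_{ji})=\Gamma_{\alpha\beta}=\Gamma_{\beta\alpha}.
$$

Different pairs are independent, and all other entries of $A$ vanish. We assume throughout that $c>0$, $s_{\alpha\beta}>0$ and $|\Gamma_{\alpha\beta}|<1$. We set $T_{\alpha\beta}=\Gamma_{\alpha\beta}\sqrt{s_{\alpha\beta}s_{\beta\alpha}}$. Perturbations of wavenumber $q\in\mathbb R$ evolve under

$$
M_q=A-\operatorname{diag}\big(d_{\alpha(i)}+\ell_i(q)\big),\tag{1}
$$

where $d_\alpha>0$ is the self-regulation of group $\alpha$.

A *dispersal law* is a family of deterministic complex functions $\ell_i$, which may depend on $N$, with $\ell_i(0)=0$ and $\operatorname{Re}\ell_i\ge0$. We require, uniformly in $i$ and $N$, that they be equicontinuous on bounded intervals and that $\operatorname{Re}\ell_i(q)\to\infty$ as $|q|\to\infty$. Pure diffusion is $\ell_i=D_iq^2$, with the $D_i$ in a compact subset of $(0,\infty)$. One may add bounded drifts, and jumps with bounded rates and mean lengths. The main model of [6] has $K=2$, $s\equiv1$ and $D_i\in\{D_u,D_v\}$.

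We write $[x]$ for the diagonal matrix of a vector $x$, and $\rho$ for the spectral radius. Products, quotients and inequalities of vectors are taken entrywise. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

## Results

**The spectrum at one wavenumber.** For $z\in\mathbb C^N$, consider the equations

$$
\frac1{\chi_i}=z_i-c\,(Tg)_\alpha\quad(i\in\alpha),\qquad g_\alpha=\frac1N\sum_{i\in\alpha}\chi_i.\tag{2}
$$

To a solution we attach

$$
R_\alpha=\frac cN\sum_{i\in\alpha}|\chi_i|^2,\qquad r=\rho(s[R]).
$$

Suppose that the groups are divided into finitely many *classes*, each holding a positive limiting fraction of the species. Let $\Delta_i$ take a fixed complex value on each class. Put $z_i=\Delta_i+\lambda$, and evaluate the sums with the limiting fractions.

We call $\lambda$ *marginal* if (2) has a solution with $r=1$. The *bulk edge* $\beta$ is the largest real part of a marginal point. For $\operatorname{Re}\lambda>\beta$ there is a unique solution with $r<1$ (see Methods), and we set $F(\lambda)=\det(I-m[g(\lambda)])$.

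**Proposition 1.** *Let $\Delta$ be as above.*

*(i) For each $x_0<\beta$ there is $\theta>0$ such that w.h.p. at least $\theta N$ eigenvalues of $A-[\Delta]$ have real part greater than $x_0$.*

*(ii) The largest real part of an eigenvalue converges in probability to the maximum of $\beta$ and the real parts of the zeros of $F$ in $\operatorname{Re}\lambda>\beta$.*

For $K=2$ and $s\equiv1$, this proves the growth rate predicted by Eqs. (7)–(10) of [6]. We call a matrix *extensively unstable* if, for some $\theta>0$, w.h.p. it has at least $\theta N$ eigenvalues with positive real part. By (i), this happens whenever $\beta>0$.

**May's bound under arbitrary dispersal.** For $P\in[0,\infty)^K$ with $\rho(s[P])\le1$, the matrix $I+T[P]$ is invertible. Define

$$
h(P)=(I+T[P])^{-1}d,\qquad
c_*=\min_{P\ge0,\ \rho(s[P])=1}\ \max_\alpha\ \frac{P_\alpha\,h_\alpha(P)^2}{\gamma_\alpha}.\tag{3}
$$

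When $s\equiv1$, the minimum runs over the simplex $\sum_\alpha P_\alpha=1$. To treat the means, let $\mathcal G$ be the set of $g\in\mathbb C^K$ for which the vector $h=d-c\,T\operatorname{Re}g$ satisfies

$$
h>0,\qquad h\,|g|^2\le\gamma\operatorname{Re}g,\qquad \rho\big(s\,[c\operatorname{Re}g/h]\big)<1.\tag{4}
$$

We call the community *dispersal-proof* if there is $\kappa>0$ with the following property. For every dispersal law, w.h.p. all eigenvalues of all the matrices $M_q$ have real part at most $-\kappa$. Our main result is the following.

**Theorem 2.** *For the model (1):*

*(a) If $c<c_*$, then for any means $m$ and any dispersal law there is a constant $n$ such that w.h.p. no $M_q$ has more than $n$ eigenvalues with non-negative real part.*

*(b) If $c>c_*$, then for any means $m$ there is a purely diffusive law, with at most two coefficients in each group, for which $M_1$ is extensively unstable.*

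*(c) The community is dispersal-proof if and only if $c<c_*$ and $\det(I-m[g])\ne0$ for all $g\in\mathcal G$. In particular, for $m=0$ it is dispersal-proof if and only if $c<c_*$.*

Formula (3) has a direct meaning. Keep $NP_\alpha h_\alpha(P)^2/c$ species of each group and discard the rest. The origin is then marginal for this sub-community. So $c_*$ is the least complexity at which such a sub-community fits inside the full one. Fast diffusion of the other species has the same effect as discarding them, as in the classical theory of unstable subsystems [16, 17]. The theorem shows that intermediate rates, drift and oscillatory modes cannot lower the threshold any further.

Concentrating $P$ on one group gives

$$
c_*\le c_\alpha:=\frac{d_\alpha^2}{\gamma_\alpha s_{\alpha\alpha}(1+\Gamma_{\alpha\alpha})^2}.\tag{5}
$$

For $K=1$ this is an equality, and we recover the bounds of [1, 2].

**Predator–prey communities.** The determinant condition becomes explicit when different groups interact antagonistically.

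**Corollary 3.** *Suppose that there are weights $e_\alpha>0$ such that $e_\alpha m_{\alpha\beta}=-e_\beta m_{\beta\alpha}$ and $\Gamma_{\alpha\beta}\le0$ for all $\alpha\ne\beta$. Suppose also that each group has $\Gamma_{\alpha\alpha}\ge0$ or $m_{\alpha\alpha}\le0$. Then the community is dispersal-proof if and only if $c<c_*$ and*

$$
\gamma_\alpha m_{\alpha\alpha}+\frac{c\,T_{\alpha\alpha}}{m_{\alpha\alpha}}<d_\alpha\quad\text{for every }\alpha\text{ with }m_{\alpha\alpha}>\sqrt{c\,s_{\alpha\alpha}/\gamma_\alpha}.\tag{6}
$$

*The criterion is unchanged if only purely diffusive laws are allowed.*

Condition (6) says that any outlier produced by the positive mean of an isolated group is stable. The structural hypotheses hold for the parameters of Figs. 2 and 3 of [6].

**When can dispersal destabilise the bulk?** Let $\beta_0$ be the bulk edge without dispersal, that is, for $\Delta=d$.

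**Theorem 4.**

*(a) If $\Gamma_{\alpha\beta}\ge0$ for all $\alpha\ne\beta$, then $\beta_0<0$ if and only if $c<c_*$. A stable bulk then cannot be made extensively unstable by any dispersal law.*

*(b) Suppose that $\Gamma_{\alpha\beta}<0$ for some $\alpha\ne\beta$. For any $c$, $s$ and $\gamma$ there are rates $d$, and one diffusion coefficient per group, such that $\beta_0<0$ while $M_1$ is extensively unstable.*

The observation in [6] that dispersal does not destabilise the bulk is therefore correct for $\Gamma_{uv}\ge0$. It has counterexamples for every $\Gamma_{uv}\in(-1,0)$.

The mechanism is visible in (2). A negative correlation lets the predators supply the prey with additional self-regulation $c|T_{uv}|g_v$. Fast predators respond weakly at short wavelengths, so $g_v$ falls and this support is lost.

**How large is the effect?** The new instability occurs at the group sizes, self-regulation rates and correlations used in Figs. 2 and 3 of [6].

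**Proposition 5.** *Let $s\equiv1$ and $d_\alpha=1$.*

*(a) Take $(\gamma_u,\gamma_v)=(\frac23,\frac13)$, $\Gamma_{uu}=\frac12$, $\Gamma_{vv}=-\frac12$ and $\Gamma_{uv}=-\frac9{10}$. Then $c_*=\frac23$. Now let $c=\frac45$. Let either $m=0$, or $m_{uu}=3$, $m_{vv}=-\frac32$ and $m_{vu}=-m_{uv}=p$ with $p$ sufficiently large. Then $M_0$ is stable w.h.p., but some $M_q$ is extensively unstable whenever $D_v/D_u\ge61$.*

*(b) Take $K\ge2$ equal groups, with correlation $\Gamma_0\in(0,1)$ within groups and $-\Gamma_0$ between them. Then $\beta_0<0$ exactly when $c<c_0:=(1+\Gamma_0(2-K)/K)^{-2}$, whereas $c_*\le K(1+\Gamma_0)^{-2}$. Hence $\liminf_{\Gamma_0\to1}c_0/c_*\ge K$.*

## Discussion

In the instability found in [6], an isolated mode grows at each unstable wavenumber. It involves the groups as a whole and is driven by the mean interactions. The instability found here involves a positive fraction of all modes and needs no mean interaction. It is caused by negative correlations between groups, and it can lower the bound on complexity by an arbitrarily large factor as the number of groups grows. Theorem 2(c) accounts for both mechanisms.

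The scope of the theorem should be kept in mind. It concerns linear stability in a homogeneous environment, so the stabilising effect of heterogeneity [4] is absent. Dispersal rates may depend on the statistics of $A$, but not on its realisation. Finally, sharpness in Theorem 2(b) uses two diffusion coefficients within a group. If each group must share one coefficient, the bulk is still safe for $c<c_*$, and Proposition 1 gives the growth rate at each wavenumber for any given choice.

## Methods

**The self-consistent equations.** Kingman's theorem [18] states that the spectral radius of a non-negative matrix with log-convex entries is log-convex. It has two consequences here. First, $u\mapsto\log\rho(s[e^u])$ is convex. Second, since $\rho(s^{\mathsf T}[R'])=\rho(s[R'])$, all vectors $R,R'\ge0$ satisfy

$$
\rho\big(|T|\,[\sqrt{RR'}]\big)\le\max_{\alpha,\beta}|\Gamma_{\alpha\beta}|\,\sqrt{\rho(s[R])\,\rho(s[R'])}.\tag{7}
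$$

In particular $h(P)$ is well defined. We also have $s_{\alpha\alpha}R_\alpha\le\rho(s[R])$, so the minimum in (3) is over a compact set. It is positive, because $Ph(P)=0$ would give $h(P)=d$ and then $P=0$.

**Lemma 6.** *For given $z$, Eq. (2) has at most one solution with $r\le1$. Such a solution continues locally as an analytic function of $z$, $c$ and the class fractions.*

*Proof.* Two solutions obey $\chi_i-\chi_i'=c\chi_i\chi_i'\,(T(g-g'))_\alpha$. The Cauchy–Schwarz inequality gives
$$|g-g'|\le[\sqrt{RR'}]\,|T|\,|g-g'|,$$
so $g=g'$ by (7). The Jacobian of the equations for $g$ is $I-[cN^{-1}\sum_{i\in\alpha}\chi_i^2]\,T$. It is invertible by (7), so the implicit function theorem applies. ∎

Now fix $\Delta$ constant on classes. Solutions with $r\le1$ are uniformly bounded, and their limits are solutions. Let $\mathcal U$ be the set of $\lambda$ admitting a solution with $r<1$. It is open, and its boundary points are marginal. By contraction it contains all large $|\lambda|$, where $\chi\sim1/\lambda$. By Liouville's theorem $\mathcal U\ne\mathbb C$. The marginal set is therefore non-empty and compact, and $\{\operatorname{Re}\lambda>\beta\}\subset\mathcal U$.

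**Results used from random-matrix theory.** Write
$$A=J+UmU^{\mathsf T}+E,\qquad U_{i\alpha}=N^{-1/2}\mathbf 1_{i\in\alpha}.$$
Off the diagonal, $J$ is obtained from $A$ by subtracting the mean on each link. On the diagonal we give $J$ independent centred complex Gaussian entries. These are chosen so that $\mathbb E|J_{ij}|^2=cs_{\alpha\beta}/N$ and $\mathbb EJ_{ij}J_{ji}=cT_{\alpha\beta}/N$ hold for $i=j$ too.

Off the diagonal, $E$ has centred entries of size $O(1/N)$, independent within each triangle. Standard norm bounds give $\|E\|\le N^{-1/3}$ and $\|J\|,\|A\|=O(1)$ w.h.p.

Put $Y=[z]-J$. The matrix Dyson equation for the Hermitisation of $Y$, at spectral parameter $\mathrm i\eta$, is the following system for four $K$-vectors $g,\tilde g,t,\tilde t$:

$$
\begin{gathered}
w_i=z_i-c(Tg)_\alpha,\qquad \tilde w_i=\bar z_i-c(T\tilde g)_\alpha,\qquad b_i=(w_i\tilde w_i+t_\alpha\tilde t_\alpha)^{-1},\\
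g_\alpha=\frac1N\sum_{i\in\alpha}\tilde w_ib_i,\qquad \tilde g_\alpha=\frac1N\sum_{i\in\alpha}w_ib_i,\qquad R_\alpha=\frac cN\sum_{i\in\alpha}b_i,\\
t=\eta\mathbf 1+s[R]\,t,\qquad \tilde t=\eta\mathbf 1+s^{\mathsf T}[R]\,\tilde t.
\end{gathered}\tag{8}
$$

For $\eta>0$ it has exactly one solution with $\tilde g=\bar g$ and $t,\tilde t>0$. For this solution, $V_N(\eta):=c^{-1}\sum_\alpha R_\alpha t_\alpha$ equals $\int\eta(x^2+\eta^2)^{-1}\nu_N(dx)$ for a symmetric probability measure $\nu_N$ (see [10, Section 3]). We use four known results.

**(I) Local law** [19, Theorem 2.1 and Corollary 2.3]. Its correlation assumptions hold for these Hermitisations [10, Sections 3 and 4]. There is $\delta\in(0,\frac13)$ such that, for uniformly bounded deterministic $z$, the following hold w.h.p. All singular values of $Y$ lie within $N^{-\delta}$ of $\operatorname{supp}\nu_N$. For $N^{-\delta}\le\eta\le1$,

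$$
\frac\eta N\operatorname{Tr}(Y^*Y+\eta^2)^{-1}=V_N(\eta)+o(1),\qquad U^{\mathsf T}Y^*(YY^*+\eta^2)^{-1}U=[g]+o(1).
$$

**(II) Least singular value** [20, Theorem 1.24]. Let $B$ be a zero–one matrix in which the density of ones is at least $\delta_1$ in every row, every column and every submatrix with both sides at least $\delta_2N$. Here $\delta_2$ is sufficiently small in terms of $\delta_1$. Let $G$ have independent standard Gaussian entries, and let $W$ be any deterministic complex matrix. Then there is $k$ such that, uniformly in $B$ and $W$,
$$\mathbb P\big(s_{\min}(B\circ G+W)\le N^{-k},\ \|B\circ G+W\|\le N\big)\to0.$$

**(III) Hermitisation** [21, Lemma 4.3]. Suppose that, for almost every $\lambda$, the singular value distributions of $X_N-\lambda$ converge to a deterministic law $\nu^\lambda$ and integrate the logarithm uniformly, both in probability. Then the eigenvalue distribution of $X_N$ converges in probability to the measure $\mu$ with $\int\log|\zeta-\lambda|\,\mu(d\zeta)=\int\log x\,\nu^\lambda(dx)$ for almost every $\lambda$.

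**(IV) Circular perturbations** [22]. In a von Neumann algebra with trace $\tau$, let $X$ be the sum of a bounded operator $y$ and a free circular element of variance $\varepsilon$. The Brown measure of $X$ has a strictly positive density on the open set $\{\lambda:\tau(|y-\lambda|^{-2})>1/\varepsilon\}$. Moreover, $V(\eta)=\eta\,\tau((|X-\lambda|^2+\eta^2)^{-1})$ satisfies

$$
V=u\,\tau\big((|y-\lambda|^2+u^2)^{-1}\big),\qquad u=\eta+\varepsilon V.\tag{9}
$$

**The resolvent outside the bulk.** The next lemma adapts the approach of [10] to a general diagonal.

**Lemma 7.** *Fix $\kappa,L>0$. Suppose that $|z_i|\le L$, and that (2) has a solution with $r\le1-\kappa$ and $|\chi_i|\le1/\kappa$. Then w.h.p. $\|(Y-E)^{-1}\|$ is bounded by a constant independent of $z$ and $N$, and $U^{\mathsf T}(Y-E)^{-1}U=[g]+o(1)$.*

*Proof.* At $\eta=0$, system (8) is solved by $(g,\bar g,0,0)$. Its Jacobian there is block diagonal. The blocks are the Jacobian in Lemma 6, its conjugate, $I-s[R]$ and $I-s^{\mathsf T}[R]$. Each is the identity minus a bounded $K\times K$ matrix of spectral radius at most $1-\kappa$, so the inverses are uniformly bounded.

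Since $|w_i|\ge\kappa$ at this point, the equations are holomorphic and bounded on a neighbourhood of fixed size. The solution therefore continues analytically to a disc $|\eta|<\eta_0$, with $\eta_0$ independent of $z$ and $N$.

For small $\eta>0$, local uniqueness gives $\tilde g=\bar g$ and real $t,\tilde t$. Also $t=\eta(I-s[R])^{-1}\mathbf 1+O(\eta^2)>0$, and likewise $\tilde t>0$. So this is the distinguished solution of (8).

Changing the signs of $\eta,t,\tilde t$ preserves (8). Thus $V_N$ continues to an odd function with real Taylor coefficients. The Stieltjes transform $\zeta\mapsto\mathrm iV_N(-\mathrm i\zeta)$ of $\nu_N$ is then analytic and real on $(-\eta_0,\eta_0)$, so $\nu_N$ has no mass there.

By (I), $\|Y^{-1}\|\le2/\eta_0$ w.h.p. Hence $Y^*(YY^*+\eta^2)^{-1}=Y^{-1}+O(\eta^2)$. Take $\eta=N^{-\delta}$ in (I) and use $\|E\|\to0$. ∎

We treat the means by the determinant reduction used in [6, 23]:

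$$
\det([z]-A)=\det(Y-E)\,F_N,\qquad F_N=\det\big(I-mU^{\mathsf T}(Y-E)^{-1}U\big).\tag{10}
$$

In the setting of Lemma 7, the Woodbury formula also gives $\|([z]-A)^{-1}\|=O(1+|F_N|^{-1})$. Bounds on these inverses survive a small change of $z$ in the maximum norm. They therefore pass from a finite net to any equicontinuous family of vectors $z$ with a compact parameter set.

**Proof of Proposition 1.** We prove (i) in three steps.

*Step 1: singular values.* Choose $\varepsilon>0$ so small that each Gaussian pair on a link is the sum of a Gaussian pair and two independent variables of variance $\varepsilon/(NC)$. This is possible because $s_{\alpha\beta}>0$ and $|\Gamma_{\alpha\beta}|<1$.

For $C=1$, asymptotic freeness of Gaussian matrices and the class projections [24] shows that $J-[\Delta]$ converges in $*$-moments to an operator $X$ as in (IV). System (8) does not involve $C$. So by (I), for every $C$, the singular value distribution of $Y=[\Delta]+\lambda-J$ converges to the law of $|X-\lambda|$, and $V_N\to V$. The same limit holds with $A$ in place of $J$, since they differ by a matrix of bounded rank and one of vanishing norm.

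*Step 2: eigenvalues.* Take the scalar product of the equation for $t$ in (8) with $R\tilde t$, and of that for $\tilde t$ with $Rt$. Subtracting gives $\sum R_\alpha\tilde t_\alpha=\sum R_\alpha t_\alpha=cV_N$. Hence

$$
c\,(\min s_{\alpha\beta})\,V_N\le t_\alpha,\tilde t_\alpha\le\eta+c\,(\max s_{\alpha\beta})\,V_N.\tag{11}
$$

Since $t_\alpha b_i\le1/\tilde t_\alpha$, we obtain $V_N^2\le1/(c\min s_{\alpha\beta})$. By (I), w.h.p. only $O(\eta N)$ singular values of $Y$ lie below $\eta$, for all $N^{-\delta}\le\eta\le1$. The same follows for $A-[\Delta]-\lambda$.

Chernoff's inequality and a union bound show that the matrix of links w.h.p. satisfies the hypothesis of (II) with $\delta_1=C/2$. Condition on the links and on the correlated parts of the Gaussian pairs. Then (II) bounds the least singular value of $A-[\Delta]-\lambda$ below by a power of $N$.

As in [25], these two estimates give uniform integrability. Indeed, singular values below a small fixed $\eta$ contribute $O(\eta|\log\eta|+N^{-\delta}\log N)$ to the mean of $|\log x|$. By (III), the eigenvalue distribution of $A-[\Delta]$ converges to the Brown measure $\mu$ of $X$.

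*Step 3: mass near the edge.* It remains to show that $\mu$ charges the open half-plane $\Pi=\{\operatorname{Re}\lambda>x_0\}$. Suppose that it does not, and fix $\lambda\in\Pi$. By (IV), $\tau(|y-\lambda|^{-2})\le1/\varepsilon$. If $V(\eta)$ had a positive limit point as $\eta\downarrow0$, then (9) would give, for some $u>0$,
$$1/\varepsilon=\tau\big((|y-\lambda|^2+u^2)^{-1}\big)<\tau(|y-\lambda|^{-2}).$$
This is impossible, so $V(\eta)\to0$.

In (8), let $N\to\infty$ and then $\eta\downarrow0$ along subsequences. By (11), $t,\tilde t\to0$. For $\eta>0$, the inequality $t>s[R]t$ gives $\rho(s[R])<1$. This bounds $b_i$ on each class, and it bounds $|\bar w_ib_i|\le\sqrt{b_i}$ too. In the limit we obtain a solution of (2) with $r\le1$.

Such a solution thus exists throughout $\Pi$. It is continuous in $\lambda$ by boundedness and uniqueness, and hence holomorphic by Lemma 6. On each class $\chi$ is non-zero, so every $\log R_\alpha$ is subharmonic. The function $u\mapsto\log\rho(s[e^u])$ is convex and increasing, so $\log r$ is subharmonic too.

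Now $\log r$ attains its maximum, zero, at a marginal point inside $\Pi$. Therefore $r\equiv1$ on $\Pi$. This contradicts $r\to0$ at infinity, and proves (i).

For (ii), apply Lemmas 6 and 7 on finite nets. On each compact subset of $\{\operatorname{Re}\lambda>\beta\}$, w.h.p. $Y-E$ is invertible, and $F_N\to F$ uniformly in probability. The spectrum is bounded w.h.p., and $F\to1$ at infinity. Equation (10), Hurwitz's theorem and (i) now give the result. ∎

We will use the following consequence.

(★) Suppose that (2) at $z=\Delta+\lambda_0$ has a solution with $r=1$, or one with $r<1$ and $\det(I-m[g])=0$. Then the limiting growth rate in Proposition 1(ii) is at least $\operatorname{Re}\lambda_0$.

**Reducing arbitrary dispersal to sub-communities.** The next lemma is the central step. It controls the $N$ complex unknowns of (2) by one real vector $P$.

**Lemma 8.** *Let $c<c_*$. There is $\kappa>0$ such that, for all large $N$ and all $z$ with $\operatorname{Re}z_i\ge d_{\alpha(i)}-\kappa$, Eq. (2) has a solution with $r\le1-\kappa$ and $|\chi_i|\le1/\kappa$. The same holds with limiting class fractions. If $\det(I-m[g])$ has no zero in $\mathcal G$, one can also ensure that $|\det(I-m[g])|\ge\kappa$ for this solution.*

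*Proof.* Consider the compact set
$$\mathcal K(d,\gamma)=\{P\ge0:\ \rho(s[P])\le1,\ P\,h(P)^2\le c\gamma\}.$$
On it $\rho(s[P])<1$, because $c<c_*$.

No component of $h(P)$ vanishes on this set. Indeed, if $h_\alpha(P)=0$, then increasing $P_\alpha$ changes neither $h$ nor $Ph^2$. We could increase it until $\rho(s[P])=1$, which is impossible.

By compactness there is $\kappa_0>0$ such that, for all $(d',\gamma')$ near $(d,\gamma)$,

$$
\rho(s[P])\le1-\kappa_0,\qquad |h_\alpha(P)|\ge\kappa_0\qquad\text{on }\mathcal K(d',\gamma').\tag{12}
$$

Here $h(P)$ is computed with $d'$. Take $d'=d-\kappa\mathbf 1$ with $\kappa\le\kappa_0$ small. Let $\gamma'_\alpha=N_\alpha/N$, or $\gamma'=\gamma$ for the limiting equation.

Fix $z$, and replace $c$ in (2) by $c'\in[0,c]$. For a solution, put
$$h=d'-c'\,T\operatorname{Re}g,\qquad P=c'\operatorname{Re}g/h.$$
Call the solution *good* if $h>0$ and $\rho(s[P])<1$. For a good solution $\operatorname{Re}(1/\chi_i)\ge h_\alpha$, and therefore
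$$h_\alpha|\chi_i|^2\le\operatorname{Re}\chi_i\le|\chi_i|\le1/h_\alpha.$$
Summing over each group, and using Cauchy–Schwarz for the last inequality, we get

$$
R\le P,\qquad Ph^2\le c'\gamma',\qquad h|g|^2\le\gamma'\operatorname{Re}g.\tag{13}
$$

Also $(I+T[P])h=d'$. Thus $h=h(P)$ and $P\in\mathcal K(d',\gamma')$. By (12), every good solution has
$$h\ge\kappa_0,\qquad |\chi_i|\le1/\kappa_0,\qquad r\le\rho(s[P])\le1-\kappa_0.$$

The set of $c'$ admitting a good solution contains $0$. It is closed by these bounds and open by Lemma 6. Hence it contains $c$.

If the last assertion failed, there would be good solutions with $\kappa\to0$, $N\to\infty$ and determinant tending to zero. By (12) and (13), a limit point of their vectors $g$ would be a zero in $\mathcal G$. ∎

**Proof of Theorem 2.** *Stability.* Let $c<c_*$, take $\kappa\le1$ from Lemma 8, and fix a dispersal law. Since $\|A\|=O(1)$ w.h.p., there is $q_0$ such that all eigenvalues for $|q|\ge q_0$ have real part at most $-1$. For $|q|\le q_0$ they lie in a fixed disc $|\lambda|\le L$. Put $z_i=\lambda+d_{\alpha(i)}+\ell_i(q)$, and enlarge $L$ so that $|F_N|\ge\frac12$ at $\lambda=L$.

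Apply Lemmas 7 and 8 on a finite net of pairs $(q,\lambda)$, with $|q|\le q_0$ and $\lambda$ in
$$\Omega=\{\operatorname{Re}\lambda>-\kappa,\ |\lambda|<2L\}.$$
W.h.p. $(Y-E)^{-1}$ is then uniformly bounded for all such pairs, so $F_N$ is a bounded holomorphic function on $\Omega$. Map $\Omega$ conformally to a disc, sending $L$ to the centre. Jensen's formula bounds the number of zeros of $F_N$ in the compact set $\{\operatorname{Re}\lambda\ge0,\ |\lambda|\le L\}$, uniformly in $q$ and $N$. By (10), this proves (a).

If the determinant has no zero in $\mathcal G$, then w.h.p. $|F_N|\ge\kappa/2$ on the net. So $([z]-A)^{-1}$ is bounded there, independently of the mesh. For a fine enough net, $[z]-A$ is invertible for all the pairs $(q,\lambda)$. This proves sufficiency in (c).

*Instability of the bulk.* Let $c\ge c_*$ and $0<\xi<\sqrt{c/c_*}$. Take a minimiser $P$ in (3) and set $h=\xi h(P)$. Then $Ph^2<c\gamma$ and $(I+T[P])h=\xi d$. Perturb $P$ and $h$ slightly so that all their components are non-zero, keeping $P>0$, $\rho(s[P])=1$ and $Ph^2<c\gamma$.

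Split group $\alpha$ into a slow class, containing a fraction $P_\alpha h_\alpha^2/c$ of all species, and a fast class containing the rest of the group. Put $\chi=\epsilon>0$ on the fast classes and $\chi=\zeta_\epsilon/h_\alpha$ on the slow ones. Then $R=\zeta_\epsilon^2P+O(\epsilon^2)$, so we can choose real $\zeta_\epsilon\to1$ with $r=1$.

Define the real vector $z$ by (2). As $\epsilon\downarrow0$, it tends to $+\infty$ on the fast classes. On the slow classes it tends to $(I+T[P])h$, which is as close to $\xi d$ as we wish. For any $\lambda_0<\min_\alpha(\xi-1)d_\alpha$, we can thus arrange that the coefficients $D_i=z_i-d_{\alpha(i)}-\lambda_0$ are positive. With these coefficients, $\lambda_0$ is marginal for $M_1$.

If $c>c_*$, take $\xi>1$ and $\lambda_0>0$. Proposition 1(i) gives (b). If $c=c_*$, we can take $\lambda_0$ arbitrarily close to zero, so by (★) the community is not dispersal-proof.

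*Instability of an outlier.* Suppose that $\det(I-m[g])=0$ for some $g\in\mathcal G$. The polynomial $\zeta\mapsto\det(I-\zeta m[g])$ vanishes at $1$ but not at $0$. By Hurwitz's theorem there are $\zeta_\epsilon\to1$ such that $g'=\zeta_\epsilon(g+\epsilon\mathbf 1)$ also has zero determinant. For small $\epsilon>0$, all components of $g'$ are non-zero.

The vector $\chi=g'/\gamma$ solves (2) with $z=\gamma/g'+cTg'$. It has $r<1$ for small $\epsilon$, because $R\to c|g|^2/\gamma\le c\operatorname{Re}g/h$. If $g_\alpha=0$, then $\operatorname{Re}z_\alpha\to\infty$. Otherwise (4) gives
$$\lim_{\epsilon\downarrow0}\operatorname{Re}z_\alpha\ge h_\alpha+c(T\operatorname{Re}g)_\alpha=d_\alpha.$$

For any $\lambda_0<0$ we can therefore write $z_\alpha=\lambda_0+d_\alpha+D_\alpha+\mathrm if_\alpha$, with $D_\alpha>0$ and $f_\alpha$ real. By (★), the law $\ell_\alpha(q)=D_\alpha q^2+\mathrm if_\alpha q$ has limiting growth rate at least $\lambda_0$ at $q=1$. This completes (c). ∎

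**Proof of Corollary 3.** Assume $c<c_*$ and (6). Suppose that $\det(I-m[g])=0$ for some $g\in\mathcal G$. Then $[1/g]-m$, restricted to the support of $g$, has a null vector $y\ne0$. Multiply its equations by $e_\alpha\bar y_\alpha$, sum, and take real parts. The off-diagonal terms cancel, leaving
$$\sum_\alpha e_\alpha|y_\alpha|^2\big(\operatorname{Re}(1/g_\alpha)-m_{\alpha\alpha}\big)=0.$$
Thus some $\alpha$ has $m_{\alpha\alpha}\ge\operatorname{Re}(1/g_\alpha)\ge h_\alpha/\gamma_\alpha>0$. For this group, $\Gamma_{\alpha\alpha}\ge0$.

By (4), $\operatorname{Re}g\ge0$, and $c\operatorname{Re}g_\alpha$ is at most both $c\gamma_\alpha/h_\alpha$ and $h_\alpha/s_{\alpha\alpha}$. The off-diagonal entries of $T$ are non-positive, so
$$d_\alpha\le\phi(h_\alpha),\qquad \phi(x):=x+T_{\alpha\alpha}\min\{c\gamma_\alpha/x,\ x/s_{\alpha\alpha}\}.$$
The function $\phi$ is increasing, and hence $d_\alpha\le\phi(\gamma_\alpha m_{\alpha\alpha})$. If $m_{\alpha\alpha}>\sqrt{cs_{\alpha\alpha}/\gamma_\alpha}$, this contradicts (6). Otherwise $d_\alpha\le\sqrt{c\gamma_\alpha s_{\alpha\alpha}}\,(1+\Gamma_{\alpha\alpha})$, which contradicts $c<c_*$ by (5). Theorem 2(c) now shows that the community is dispersal-proof.

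For the converse, the case $c\ge c_*$ was treated above with pure diffusion. Suppose that (6) fails for a group $\alpha$. Set $g_\beta=\epsilon$ for $\beta\ne\alpha$. The determinant is affine in $g_\alpha$, and it vanishes at a real value $g_\alpha\to1/m_{\alpha\alpha}$ as $\epsilon\downarrow0$.

Then $r\to cs_{\alpha\alpha}/(\gamma_\alpha m_{\alpha\alpha}^2)<1$. The corresponding $z$ is real, with $z_\beta\to\infty$ for $\beta\ne\alpha$ and
$$z_\alpha\to\gamma_\alpha m_{\alpha\alpha}+cT_{\alpha\alpha}/m_{\alpha\alpha}\ge d_\alpha.$$
By (★), for any $\lambda_0<0$ some purely diffusive law has growth rate at least $\lambda_0$. ∎

**Proof of Theorem 4.** (a) If $c<c_*$, then $\beta_0<0$ by Lemmas 6 and 8.

Conversely, let $\beta_0<0$. For real $\lambda\ge0$, the solution is real by uniqueness. It never vanishes and is positive for large $\lambda$, so it is positive at $\lambda=0$. With $a=\sqrt{c\gamma}$, Eq. (2) there reads
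$$d=a/\sqrt R+T(a\sqrt R),\qquad \rho(s[R])<1.$$

Suppose that $c\ge c_*$, and let $P$ minimise (3). Then $|Ph(P)|\le a\sqrt P$. If $P_\alpha>0$, then $1/P_\alpha+T_{\alpha\alpha}>0$, and so
$$
d_\alpha=\Big(\frac1{P_\alpha}+T_{\alpha\alpha}\Big)P_\alpha h_\alpha+\sum_{\beta\ne\alpha}T_{\alpha\beta}P_\beta h_\beta\le\frac{a_\alpha}{\sqrt{P_\alpha}}+\big(T(a\sqrt P)\big)_\alpha.
$$

Put $x=a(\sqrt P-\sqrt R)$. Subtracting the two relations gives $x_\alpha\le\sqrt{P_\alpha R_\alpha}\,(Tx)_\alpha$ whenever $P_\alpha>0$. The off-diagonal entries of $T$ are non-negative, so the positive part of $x$ satisfies
$$x^+\le[\sqrt{PR}]\,|T|\,x^+.$$
By (7), $x^+=0$. Thus $P\le R$, which contradicts $\rho(s[P])=1$.

(b) Label the groups so that $\Gamma_{12}<0$. Let $d_\circ=\sqrt{c\gamma_1s_{11}}\,(1+\Gamma_{11})$. For large $L$, choose
$$d_1=d_\circ-L^{-3/2},\qquad d_2=L,\qquad d_\alpha=L^2\quad(\alpha>2).$$

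Suppose that some $\lambda$ with $\operatorname{Re}\lambda\ge0$ is marginal without dispersal. The vector $g$ is bounded independently of $L$. So $\chi_2=O(L^{-1})$, and $\chi_\alpha=O(L^{-2})$ for $\alpha>2$. Applying $s[R]$ to the first column of $s$ shows that $1=r=s_{11}R_1+O(L^{-2})$. Therefore
$$|\chi_1|=(c\gamma_1s_{11})^{-1/2}+O(L^{-2}).$$

The equation for $\chi_1$ now shows that $\lambda$ is bounded, and hence $\chi_2=L^{-1}+O(L^{-2})$. Its real part gives
$$
\begin{aligned}
d_1+\operatorname{Re}\lambda&=\big(|\chi_1|^{-2}+c\gamma_1T_{11}\big)\operatorname{Re}\chi_1+c\gamma_2T_{12}L^{-1}+O(L^{-2})\\
&\le d_\circ-c\gamma_2|T_{12}|L^{-1}+O(L^{-2}).
\end{aligned}
$$
This is false for large $L$. Hence $\beta_0<0$.

Fix such an $L$. Put $\chi_\alpha=\epsilon$ for $\alpha\ne1$, choose $\chi_1>0$ so that $r=1$, and define $z$ by (2). As $\epsilon\downarrow0$, we have $z_1\to d_\circ>d_1$, while the other components tend to $+\infty$. So $z=\lambda_0+d+D$ with $\lambda_0>0$ and $D>0$. Proposition 1(i) completes the proof. ∎

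**Proof of Proposition 5.** (a) For $P=(1-Q,Q)$, a direct calculation gives

$$
h(P)=\frac{(1+0.4Q,\ 2.4-1.4Q)}{1.5-2.06Q+1.06Q^2},\qquad
k(P):=(I-T[P])^{-1}\mathbf 1\propto(1-0.4Q,\ 1.4Q-0.4).
$$

Write $H_\alpha=P_\alpha h_\alpha^2/\gamma_\alpha$ and $H'_\alpha=P_\alpha k_\alpha^2/\gamma_\alpha$. There are two ranges of $Q$.

- For $0.093\le Q\le1$ we have $h_v\ge1.7$, because the concave polynomial $-0.15+2.102Q-1.802Q^2$ is positive at both endpoints. Hence $H_v\ge0.279\cdot1.7^2>0.8$.
- For $0\le Q\le0.093$, monotonicity gives $\frac32(1-Q)(1+0.4Q)^2>1.46$ and $3Q(2.4-1.4Q)^2<1.44$. So $H_u>H_v$. Likewise $\frac32(1-Q)(1-0.4Q)^2>1>3Q(1.4Q-0.4)^2$, so $H'_u>H'_v$. The denominator of $h$ is at most $1.5(1-Q)$, so $H_u\ge\frac23$, with equality at $Q=0$.

It follows that $c_*=\frac23$.

Now let $c=\frac45$. Suppose that $\lambda=x+\mathrm i\omega$, with $x\ge0$, is marginal without dispersal. Put $P=R$ and $w=1/\chi$. Equation (2) becomes $w+T[P]\bar w=(1+\lambda)\mathbf 1$, so $w=(1+x)h(P)+\mathrm i\omega k(P)$. Since $c\gamma=P|w|^2$,
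$$c=(1+x)^2H_\alpha+\omega^2H'_\alpha\qquad\text{for both }\alpha=u,v.$$
In the first range of $Q$ the equation for $v$ fails. In the second range the two right-hand sides differ. Thus $\beta_0<0$, and for $m=0$ the matrix $M_0$ is stable w.h.p. by Proposition 1.

For the non-zero means, $F(\lambda)=0$ reads
$$(1/\chi_u-2)(1/\chi_v+\tfrac12)=-\tfrac29p^2.$$
Suppose that this has roots with $\operatorname{Re}\lambda\ge0$ along a sequence $p\to\infty$. Since $g$ is bounded, $|\lambda|\to\infty$, and then $g\to0$. So $(\lambda-1+o(1))(\lambda+\frac32+o(1))=-\frac29p^2$. This forces $\operatorname{Re}\lambda\to-\frac14$, a contradiction. Hence $M_0$ is stable w.h.p. for all large $p$.

Finally, take $\chi_u=\sqrt{59/32}$ and $\chi_v=\frac14$. Then $r=\frac{59}{60}+\frac1{60}=1$, and (2) gives $z_u=1.03855\ldots$ and $z_v=3.31489\ldots$. For $D_v/D_u\ge61$, put $q^2=(z_v-z_u)/(D_v-D_u)$. Then
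$$\lambda_0=z_u-1-q^2D_u=z_v-1-q^2D_v\ge0.0385-2.277/60>0$$
is marginal for $M_q$, and Proposition 1(i) applies.

(b) Put $\bar\Gamma=\Gamma_0(2-K)/K$. A constant $\chi$ solves (2) when $1/\chi+c\bar\Gamma\chi=1+\lambda$, and then $r=c|\chi|^2$. The left-hand side maps $0<c|\chi|^2<1$ onto the exterior of a centred ellipse with real semi-axis $\sqrt c\,(1+\bar\Gamma)$, and it maps $c|\chi|^2=1$ onto that ellipse. By Lemma 6, $\beta_0=\sqrt c\,(1+\bar\Gamma)-1$. The bound on $c_*$ is (5). As $\Gamma_0\to1$, $c_0\to K^2/4$ while this bound tends to $K/4$. ∎
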